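# THE EXACT DEPTH–WIDTH FRONTIER OF PRIOR-GUIDED SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A search guided by a generative prior can save feedback rounds by evaluating more candidates at once. Recent work shows, under geometric and calibration assumptions, that order $\log(1/p)/\log b$ rounds of width $b$ suffice when good designs have prior mass $p$. We determine the optimal tradeoff, in the worst case over priors, for every class of objectives and every form of per-evaluation feedback, whether exact or noisy. Unless feedback is useless, a class has a *saturation depth* $R\in\{1,2,\ldots,\infty\}$. A search with $N<R$ rounds needs width $\Theta(p^{-1/N})$, while a search with $R$ rounds needs only width $O(\log(1/p))$. Consequently, at width $p^{-\alpha}$ with $1/\alpha$ not an integer, the optimal number of rounds is exactly $\min\{R,\lceil1/\alpha\rceil\}$ for all small $p$. The main step is a collapse theorem. If $N$-round policies beat an explicit success threshold on all candidate pools of one fixed size, then $N$ rounds of logarithmic width suffice on pools of every size. The threshold is sharp, the logarithm is necessary, and every value of $R$ occurs.

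## 1 Introduction

In pipeline and program search, proposing a candidate is cheap and evaluating it is slow. Parallel workers shorten the search only if they reduce the number of times it must wait for results. If good designs have prior mass $p$, independent sampling with $b$ workers waits about $1/(pb)$ times. The question is how much better an adaptive search can do.

Anonymous (2027) formulates this question as a frontier between depth $N$ and width $b$. Under sharp-growth, coverage and calibration conditions, that paper proves $N=O(1+\log(1/p)/\log(b/\nu_{\rm eff}))$, where $p=(\varepsilon/W)^{d_{\rm eff}}$ is its lower bound on near-optimal prior mass. It also identifies two departures from this reciprocal-log law. On flat objectives, only the total budget matters. On cones, exact values can locate the optimum by triangulation, which obstructs a matching lower bound. It leaves open when the law holds and when it is tight.

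We show that these examples point to a complete classification. For any class on which feedback helps at all, and at all widths above a constant multiple of $\log(1/p)$,

$$N^\star(p,b,\delta)=\min\left\{R,\ \left\lceil(1+o(1))\frac{\log(1/p)}{\log b}\right\rceil\right\}\qquad(p\to0).$$

Geometry, noise and the richness of feedback enter this formula only through $R$. They cannot change its shape or its leading constant. For example, the optimal width for two rounds is always $\Theta(1/p)$, $\Theta(p^{-1/2})$ or $O(\log(1/p))$. It is never of order $p^{-2/3}$, $p^{-1/3}$ or $\log^2(1/p)$.

The lower bound cannot come from counting observations, since one real number or execution log may carry unlimited information. We prove instead that a policy that beats the law can be converted into an exponentially narrower one without adding a round.

The contributions are:

- An **exact frontier** for arbitrary classes and feedback, including a necessary and sufficient condition for the reciprocal-log upper bound (Theorem 1 and Corollary 1).
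- A **collapse theorem** with a sharp threshold, which supplies the matching lower bound (Theorem 2).
- A **combinatorial formula for $R$** under deterministic feedback (Theorem 3), and examples realizing every case.

## 2 Related Work

**Search with few rounds.** Round tradeoffs are known for particular problems, including ordered search (Brânzei et al., 2020) and comparison-based evolution strategies (Fournier & Teytaud, 2011). Liu (2026) proves a tight reciprocal-log rate for weakly convex optimization on the line. Ben-Eliezer et al. (2022) obtain batched active-learning upper bounds from inference dimension. We know of no earlier result that determines the width exponent at each depth for all classes.

**Dichotomies for total query cost.** Logarithmic-versus-linear dichotomies appear in Moshkov's local theory of decision trees (see Durdymyradov & Moshkov, 2023). They also appear in active learning, through the star number (Hanneke & Yang, 2015) and inference dimension (Kane et al., 2017). Dughmi et al. (2026) use a centered star number for generate-and-verify search. Our distinction between useful and useless feedback is an analogue of these results, and our elimination step follows the sampling idea of Clarkson (1995) and Kane et al. (2017). Total cost does not determine depth, however. Two classes that both need $\Theta(\log(1/p))$ evaluations can have $R=2$ and $R=\infty$.

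**General bandit learning.** Hanneke & Wang (2024) show that, measured against a class's best sampling distribution, essentially every query complexity between $\log(1/p)$ and $1/p$ occurs. Brukhim et al. (2025) rule out a combinatorial dimension for bandit learnability. These results allow any arm to be queried. Our classification is possible because the guarantee must hold for every prior, with evaluations confined to its support.

**Domination arguments.** Small dominating sets underlie results on selective sets (Ko, 1983) and instance compression (Fortnow & Santhanam, 2011). We borrow the combination of random insertion, minimax and sampling from Drucker (2015); see also Lipton & Young (1994). The deterministic argument uses hypergraph tournaments as in Dell (2014). The new step is to carry this construction through an adaptive, noisy interaction, using one real round per level and losing nothing in the success threshold.

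## 3 Problem Formulation: The Frontier over All Priors

Let $\mathcal X$ be a set of designs and $\mathcal F$ a class of instances. An instance $f$ specifies a *good* set $G_f$, an *acceptable* set $H_f\supseteq G_f$, and feedback distributions $P_f(\cdot\mid x)$ on an arbitrary measurable space. Each evaluation of $x$ returns an independent draw from $P_f(\cdot\mid x)$. In optimization, $G_f$ may be the $\varepsilon$-optimal set, with $H_f$ equal to it or allowing some slack. The target level is part of the instance and need not be known.

A prior $\pi$ is a countably supported distribution on $\mathcal X$. A randomized policy knows $\mathcal F$ and $\pi$, but not $f$. In each round it selects at most $b$ evaluations, with repetition allowed, and then sees their outcomes. As in Anonymous (2027), it may evaluate only designs in the support of $\pi$. It *hits* if it evaluates a design in $H_f$. Throughout, $p,\delta\in(0,1)$ and logarithms are natural.

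**Definition 1 (Frontier).** A pair $(N,b)$ of positive integers is feasible for $(p,\delta)$ if every prior admits an $N$-round, width-$b$ policy that hits with probability at least $1-\delta$ on every $f$ with $\pi(G_f)\ge p$. Let $N^\star(p,b,\delta)$ be the least feasible depth and $b^\star(p,N,\delta)$ the least feasible width.

Hitting is the rounds-to-target criterion, and it is close to simple regret. A design reported after $N$ rounds can be evaluated in round $N+1$. Conversely, with exact values, the best evaluated design can be reported. With $\sigma$-sub-Gaussian noise, $O(1+\sigma^2\varepsilon^{-2}\log(2Nb/\delta))$ replicates per evaluation identify that design up to an additional error $\varepsilon$, with high probability.

A *pool* is a finite tuple of designs, possibly with repetitions. An instance is *present* in a pool if some entry is good. Define

$$s(n,r,b):=\inf_{S\in\mathcal X^n}\ \sup_{\mathsf A}\ \inf_{f\text{ present in }S}\Pr_f(\mathsf A\text{ hits}),$$

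where $\mathsf A$ ranges over $r$-round, width-$b$ policies that select positions of $S$. An empty infimum equals one. Using the empirical distribution of a pool as the prior gives

$$N^\star(p,b,\delta)\le r\ \text{ and }\ n\le1/p\quad\Longrightarrow\quad s(n,r,b)\ge1-\delta.\tag{1}$$

## 4 Classification of the Depth–Width Exchange

### 4.1 Two tests

**Beating random guessing.** Trying $q$ random positions out of $k$ succeeds with probability at least $q/k$. The first test asks whether this can ever be improved.

**Definition 2 (Informative class).** $\mathcal F$ is *informative* if $s(k,q,1)>q/k$ for some integers $k>q\ge1$.

**Beating level-by-level search.** Consider a $K$-ary tree of depth $D$ in which each round reveals one more step toward a hidden leaf. To evaluate that leaf within $D$ rounds, a policy must guess some step before it is revealed. At width $b$, this happens with probability $1-(1-b/K)^D$.

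**Definition 3 (Saturation depth).** $R$ is the least $D\ge1$ such that

$$s(K^D,D,b)>1-(1-b/K)^D$$

for some integers $K>b\ge1$. If there is no such $D$, then $R=\infty$.

Each test asks only for some positive advantage at one pool size.

### 4.2 An unconditional exchange law

**Theorem 1 (Optimal width at every depth).** *For every class $\mathcal F$ there are constants $\nu,C\ge1$ such that the following hold for all $p,\delta,N$.*

*(a) If $\mathcal F$ is not informative, then*
$$\frac{(1-\delta)\lfloor1/p\rfloor}{N}\le b^\star(p,N,\delta)\le\left\lceil\frac{\log(1/\delta)}{pN}\right\rceil.$$

*(b) If $\mathcal F$ is informative and $N<R$, then*
$$(1-\delta^{1/N})\lfloor p^{-1/N}\rfloor\le b^\star(p,N,\delta)\le\nu\,p^{-1/N}\log(2N/\delta).$$
*The upper bound does not require $N<R$.*

*(c) If $N\ge R$, then*
$$b^\star(p,N,\delta)\le C\log\frac{2}{p\delta}.$$

At a fixed depth, any superlogarithmic lower bound on width therefore improves automatically to $\Omega(p^{-1/N})$. Likewise, any upper bound $o(p^{-1/N})$ improves automatically to $O(\log(1/p))$.

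**Corollary 1 (Exact frontier).** *Let $\mathcal F$ be informative, fix $\delta,\eta\in(0,1)$, and write $\Lambda=\log(1/p)/\log b$. For all sufficiently small $p$ and all $b\ge C\log(2/(p\delta))$,*

$$\min\{R,\lceil(1-\eta)\Lambda\rceil\}\le N^\star(p,b,\delta)\le\min\{R,\lceil(1+\eta)\Lambda\rceil\}.$$

*In particular, if $\alpha>0$ and $1/\alpha$ is not an integer, then for all sufficiently small $p$,*

$$N^\star(p,\lceil p^{-\alpha}\rceil,\delta)=\min\{R,\lceil1/\alpha\rceil\}.$$

The proofs are in Appendices A.1–A.3.

### 4.3 Computing the saturation depth

When feedback is deterministic, write it as $f(x)$.

**Definition 4 (Blind tree).** A *$K$-ary blind tree of depth $h$* consists of designs $x_u$ and instances $f_u$, indexed by words $u\in[K]^h$, such that:

1. $x_u\in G_{f_u}$, and $x_w\notin H_{f_u}$ for $w\ne u$.
2. $f_u(x_w)=f_{u'}(x_w)$ whenever $u$ and $u'$ have a common prefix that is not a prefix of $w$.

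Thus an evaluation outside a subtree cannot distinguish the instances inside it.

**Theorem 3 (Blind trees determine $R$).** *Under deterministic feedback, $N<R$ if and only if $\mathcal F$ has a $K$-ary blind tree of depth $N$ for every $K$.*

Appendix A.4 gives the proof. It is a deterministic counterpart of Theorem 2, which we state next.

## 5 From Classification to Search Design

Two policies attain the frontier. Below the saturation depth, the policy samples from the prior, discards implausible designs, and conditions on the survivors. At the saturation depth, it simulates many small searches on shared evaluations. The guarantee for this second policy is our main technical result.

**Theorem 2 (Collapse).** *Let $X$ be a set of $n$ designs, let $K>b\ge1$ and $D\ge r\ge1$ be integers, and let $\gamma>0$. Suppose every pool in $X^{K^D}$ has an $r$-round, width-$b$ policy that hits on every present instance with probability at least*

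$$\Pr\big(\mathrm{Bin}(D,1-b/K)<r\big)+\gamma.$$

*Then there is a $D$-round policy on $X$ of width at most*

$$rbK^Dm,\qquad m:=\left\lceil\frac{8D^2}{\gamma^2}\Big(K^{D-1}\log n+\log\frac D\delta\Big)\right\rceil,$$

*that hits with probability at least $1-\delta$ whenever $G_f\cap X\ne\varnothing$.*

For $r=D$, the threshold is the one in Definition 3. The case $r<D$ gives the leading constant in Corollary 1 when the depth grows. Read in reverse, the theorem also applies to a single candidate set: if $X$ is hard to search, it contains a small hard pool.

### 5.1 Shared simulation in one round

For every tuple $A$ of the current length, the policy keeps simulated searches that have observations for their whole pool except $A$. Each real round divides this length by $K$.

The next batch of a simulated search touches at most $b$ of the $K$ parts of its missing tuple. If an untouched part is left missing and the others are filled in, the simulation advances by a round. The minimax theorem provides one distribution over fillings that works for every missing part. The policy evaluates $O(\log n)$ such fillings and shares the outcomes among all simulations.

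After $D$ rounds, each missing tuple is a single design. When that design is good, some simulation has finished successfully using only supplied observations. Its successful evaluation has therefore been made by the real policy.

## 6 Examples

Three questions test the limits of the classification. The proofs are in Appendix A.5.

### 6.1 Q1: Does every saturation depth occur, and is the threshold sharp?

Consider pipelines with $d$ stages. Let $\mathcal X=\mathbb N^d$, and let each instance have one good and acceptable design $t$. Evaluating $t$ reports success. Evaluating $x\ne t$ reports the first incorrect stage $i$ and its correct setting $t_i$.

**Proposition 1.** *This class is informative and has $R=d+1$. Moreover, $s(K^d,d,b)=1-(1-b/K)^d$ for all $K>b\ge1$.*

The class meets the threshold of Theorem 2 with equality at $r=D=d$, yet it needs polynomial width at that depth. The condition $\gamma>0$ therefore cannot be weakened to $\gamma\ge0$.

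### 6.2 Q2: Is logarithmic width necessary after the collapse?

Let $\mathcal X=\mathbb N$, again with a single target $t$. Every evaluation returns a fresh uniformly random function $g:\mathbb N\to\{0,1\}$ together with the bit $g(t)$.

**Proposition 2.** *This class has $R=2$, and $b^\star(p,N,\delta)=\Theta(\log(1/p))$ as $p\to0$ for each fixed $N\ge2$ and $\delta$.*

### 6.3 Q3: When does triangulation defeat the reciprocal-log law?

Fix $0<\mu\le L$. Consider the $L$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ that have a point $x^\star$ with $f(x^\star)=0$ and $f(x)\le-\mu\|x-x^\star\|$ for all $x$. Feedback is the exact value. An instance also specifies a tolerance $\varepsilon>0$, with $G_f=\{f\ge-\varepsilon\}$ and $H_f=\{f\ge-2\varepsilon\}$.

**Proposition 3.** *This class is informative. It has $R=2$ if $L=\mu$, and $R=\infty$ if $L>\mu$.*

For exact cones, the triangulation noted by Anonymous (2027) does collapse the depth. Any gap between the two slopes restores the reciprocal-log law, with leading constant one, in the worst case over priors. That paper's flat family, taken over all target scales, falls under Theorem 1(a), because every miss on a pool of separated bump centers returns zero.

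## 7 Conclusion

In the worst case over priors, every informative search problem follows the same depth–width curve until it reaches its saturation depth. At that depth the required width drops from polynomial to logarithmic. Once feedback is informative, enriching it can lower the saturation depth and improve constants, but it cannot produce an intermediate exponent. Appendix B discusses the scope of this result.

## A Formal Theory

A *tape* for a position holding design $x$ is a list of independent draws from $P_f(\cdot\mid x)$. Successive evaluations of that position read successive entries. The run of a pool policy is then a deterministic function of its tapes and a uniform seed $\omega\in[0,1]$.

### A.1 Proof of Theorem 2

Fix a policy $\mathsf A_S$ as in the hypothesis for each $S\in X^{K^D}$. Identify the positions of $S$ with the leaves of a $K$-ary tree of height $D$. A *block of height $h$* is an element of $X^{K^h}$. All tapes in this proof have length $rb$.

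**Partial runs.** A *partial run* $J$ for a block $A$ of height $h$ consists of:

- a pool $S$ and a seed for $\mathsf A_S$;
- a node $v$ of height $h$ whose leaves hold the tuple $A$;
- a tape for every position not below $v$.

Its *progress* $j(J)$ is the largest $j\le r$ such that the first $j$ rounds of $\mathsf A_S$ request no position below $v$. If $j(J)<r$, then $J$ also determines the requests of round $j(J)+1$. Call a child of $v$ *blocked* if its subtree contains one of these requests, and *free* otherwise. If $j(J)=r$, call every child free. In both cases at most $b$ children are blocked.

**A potential.** For integers $j$, put

$$\psi_h(j):=\Pr\big(j+\mathrm{Bin}(h,1-b/K)<r\big).$$

This is nonincreasing in $j$, vanishes for $j\ge r$, and satisfies

$$\psi_h(j)=\tfrac bK\,\psi_{h-1}(j)+\big(1-\tfrac bK\big)\psi_{h-1}(j+1).$$

For $h\ge1$ and $i\in[K]$, define

$$\Delta(J,i):=\psi_{h-1}\big(j(J)+\mathbf 1\{\text{child }i\text{ is free}\}\big)-\psi_h(j(J)).$$

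Since at most $b$ children are blocked,

$$\frac1K\sum_{i=1}^K\Delta(J,i)\le0.\tag{2}$$

Let $u_f(J)$ be the probability that $\mathsf A_S$ hits $H_f$ when the missing tapes are drawn afresh under $f$. Set

$$\Phi_f(J):=u_f(J)-\psi_h(j(J))\in[-1,1].$$

Suppose $J'$ is obtained by moving $v$ to its child $i$ and supplying fresh tapes below the other children. Then $\mathbb E\,u_f(J')=u_f(J)$. Progress does not decrease, and it increases if child $i$ is free and $j(J)<r$. Hence

$$\mathbb E\,\Phi_f(J')\ge\Phi_f(J)-\Delta(J,i).\tag{3}$$

The policy cannot compute $\Phi_f$. It can compute $\Delta$, which does not involve $f$.

**The invariant.** After $D-h$ real rounds, the policy holds a distribution $\lambda_A$ on partial runs for each block $A$ of height $h$. These distributions depend only on its history. In each of these partial runs, every position not below $v$ holds a design that has really been evaluated.

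We show that, for the true instance $f$, with probability at least $1-(D-h)\delta/D$,

$$\mathbb E_{J\sim\lambda_A}\Phi_f(J)\ge\gamma_h:=\gamma-\frac{(D-h)\gamma}{2D}\quad\text{for all }A\text{ in which }f\text{ is present}.\tag{4}$$

For $h=D$, let $\lambda_S$ use the pool $S$, the root, and a uniform seed. Then (4) follows from the hypothesis of the theorem.

**Choosing the next batch.** Suppose the distributions at height $h\ge1$ are defined. A *context* $c$ consists of an index $i(c)\in[K]$ and $K-1$ blocks of height $h-1$. For another block $A$ of height $h-1$, let $c[A]$ be the block of height $h$ obtained by inserting $A$ in place $i(c)$. Consider the finite zero-sum game with payoff

$$M(c,A):=\mathbb E_{J\sim\lambda_{c[A]}}\Delta(J,i(c)).$$

Let $\xi$ be any distribution of $A$. Draw the blocks of $c$ independently from $\xi$, and draw $i(c)$ uniformly. Then $c[A]$ has law $\xi^K$ and is independent of $i(c)$. By (2), $\mathbb E\,M(c,A)\le0$. The minimax theorem therefore gives a distribution $\rho$ on contexts such that

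$$\mathbb E_{c\sim\rho}M(c,A)\le0\quad\text{for every }A.\tag{5}$$

Take the lexicographically least such $\rho$, which is a measurable function of the history.

The policy draws $c_1,\ldots,c_m$ independently from $\rho$. It evaluates every entry of every context $rb$ times, giving each entry its own fresh tape. This takes one round of width at most $rbK^Dm$.

For each block $A$ of height $h-1$, define $\lambda_A$ by the following experiment. Choose $\ell\in[m]$ uniformly and draw $J\sim\lambda_{c_\ell[A]}$. Move its node to child $i(c_\ell)$, and supply the tapes of $c_\ell$ below the other children. Every newly supplied position holds an evaluated design, as required.

**Preserving the invariant.** Condition on a history satisfying (4) at height $h$. Fix a block $A$ of height $h-1$ in which $f$ is present. Let $Y_\ell$ be the mean of $\Phi_f$ in the experiment above given the index $\ell$, so that $\mathbb E_{\lambda_A}\Phi_f=\frac1m\sum_\ell Y_\ell$.

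The variable $Y_\ell$ depends only on $c_\ell$ and its tapes. Thus $Y_1,\ldots,Y_m$ are independent and identically distributed in $[-1,1]$. The instance $f$ is present in $c[A]$ for every $c$, so (3), (4) and (5) give

$$\mathbb E\,Y_\ell\ge\gamma_h-\mathbb E_{c\sim\rho}M(c,A)\ge\gamma_h.$$

By Hoeffding's inequality,

$$\Pr\Big(\frac1m\sum_\ell Y_\ell<\gamma_{h-1}\Big)\le\exp\Big(-\frac{m\gamma^2}{8D^2}\Big)\le\frac\delta D\,n^{-K^{D-1}}.$$

A union bound over at most $n^{K^{D-1}}$ blocks proves the invariant at height $h-1$.

**Concluding.** Let $t\in G_f\cap X$. With probability at least $1-\delta$, (4) holds at height zero. Some partial run $J$ maintained for the block $(t)$ then has $\Phi_f(J)\ge\gamma/2>0$.

Since $\psi_0(j)=\mathbf 1\{j<r\}$, this forces $j(J)=r$ and $u_f(J)>0$. The run finishes without reading its missing tape, so its outcome is already determined, and it hits. The position at which it hits is not below $v$. That position therefore holds a design that the real policy has evaluated. $\square$

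### A.2 Elimination for informative classes

Let $k>q\ge1$ witness Definition 2. Choose $s_0$ strictly between $q/k$ and $s(k,q,1)$, and put $\gamma=s_0-q/k$. For each pool $S$ of size $k$, fix a sequential $q$-evaluation policy $\mathsf A_S$ that hits with probability at least $s_0$ on every present instance. Tapes now have length $q$.

**Lemma 1 (Constant shrinkage).** *Let $\pi$ be a prior, $\beta\in(0,1/2]$, and $m=\lceil8\gamma^{-2}\log(4/\beta^2)\rceil$. From $(k-1)m$ independent draws from $\pi$ and their tapes, one can construct a set $E$ with the following property. For every $f$, with probability at least $1-\beta/2$, either some draw is in $H_f$, or*

$$\pi(E)\le1-\gamma/8\qquad\text{and}\qquad\pi(E\cap G_f)\ge(1-\beta)\pi(G_f).$$

*Proof.* Divide the draws into $m$ contexts of size $k-1$. Give each an independent uniform insertion position and seed. Say that a context $c$ *avoids* $x$ if $\mathsf A_{c[x]}$ finishes without requesting the inserted position. This can be checked without evaluating $x$. Delete $x$ if more than a fraction $1-s_0+\gamma/2$ of the contexts avoid it. Let $E$ be the rest of the support.

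Let $a(x)$ be the probability that a context avoids $x$. If $x\sim\pi$ is given its own tape, the resulting pool and tapes are independent of the insertion position. At most $q$ positions are requested, so

$$\mathbb E_\pi a\ge1-q/k=1-s_0+\gamma.$$

Consequently $B=\{x:a(x)\ge1-s_0+3\gamma/4\}$ has mass at least $\gamma/4$. By Hoeffding's inequality, each $x\in B$ survives with probability at most $e^{-m\gamma^2/8}\le\beta^2/4$.

Now let $x\in G_f$. If a context avoids $x$ and contains no acceptable design, then $\mathsf A_{c[x]}$ has failed on a present instance. This has probability at most $1-s_0$. So the probability that $x$ is deleted and no draw is acceptable is at most $e^{-m\gamma^2/2}\le\beta^2/4$.

Apply Markov's inequality to both estimates. Except with probability $\beta/2$, at most a $\beta$ fraction of the mass of $B$ survives and, unless a draw is acceptable, at most a $\beta$ fraction of the mass of $G_f$ is deleted. Finally, $(1-\beta)\gamma/4\ge\gamma/8$. $\square$

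**Lemma 2 (Shrinkage proportional to width).** *There is a constant $C_0=C_0(\mathcal F)$ with the following property. For every prior $\pi$, $\tau\in(0,1)$ and $\beta\in(0,1/2]$, one round of width at most $C_0\tau^{-1}\log(1/\beta)$ yields a set $E$ such that, for every $f$, with probability at least $1-\beta$, either the round hits, or*

$$\pi(E)\le\tau\qquad\text{and}\qquad\pi(E\cap G_f)\ge(1-\beta)\pi(G_f).$$

*Proof.* Put $\theta=1-\gamma/8$ and $\tau_j=\tau\theta^{-j}$. Let $j_0$ be the least index with $\tau_{j_0}\ge1$. For $1\le j\le j_0$, let $\beta_j=\beta2^{-j}$, and let $\ell_j$ be the number of draws that Lemma 1 needs at level $\beta_j$. Then $\ell_j=O(j+\log(1/\beta))$ and $e^{-\ell_j}\le\beta_j/2$.

For each $j$, draw a group of $\lceil8\ell_j/\tau_{j-1}\rceil$ designs from $\pi$. Obtain all their tapes in one round, whose width is at most

$$\frac{9q}{\tau}\sum_{j\ge1}\ell_j\theta^{j-1}=O\big(\tau^{-1}\log(1/\beta)\big).$$

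Start with $E$ equal to the support and process the groups in the order $j=j_0,\ldots,1$. We maintain $\pi(E)\le\tau_j$ before step $j$. If already $\pi(E)\le\tau_{j-1}$, skip the step.

Otherwise, by Chernoff's bound, group $j$ has at least $\ell_j$ members in $E$ except with probability $e^{-\ell_j}$. Given the earlier groups and which members fall in $E$, those members are independent draws from $\pi(\cdot\mid E)$. Apply Lemma 1 to the first $\ell_j$ of them, and replace $E$ by its output.

Step $j$ fails with probability at most $\beta_j$, and $\sum_j\beta_j\le\beta$. If no step fails and there is no hit, the final set has mass at most $\tau$. It retains at least a fraction $\prod_j(1-\beta_j)\ge1-\beta$ of the good mass. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* **(a)** Independent sampling gives the upper bound. For the lower bound, let $(N,b)$ be feasible and put $k=\lfloor1/p\rfloor$. There is nothing to prove if $Nb\ge k$. Otherwise, run the evaluations sequentially. By (1), $1-\delta\le s(k,Nb,1)\le Nb/k$.

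**(b)** Let $(N,b)$ be feasible and put $K=\lfloor p^{-1/N}\rfloor$. The lower bound is immediate if $b\ge K$. Otherwise, (1) and $N<R$ give $1-\delta\le1-(1-b/K)^N$, which rearranges to the claim.

For the upper bound, put $\tau=p^{1/N}$ and $\beta=\delta/(2N)$. In each of the first $N-1$ rounds, apply Lemma 2 and condition the current distribution on $E$. If $E$ has zero mass, continue arbitrarily. Except with probability $\delta/2$, either the policy has hit, or the good set now has conditional mass at least

$$p(1-\beta)^{N-1}\tau^{-(N-1)}\ge\tau/2.$$

A final batch of $\lceil2\tau^{-1}\log(2/\delta)\rceil$ independent draws then misses with probability at most $\delta/2$.

**(c)** Take $K,b$ witnessing Definition 3 at $D=R$, and let $\gamma$ be half the gap in its inequality. The hypothesis of Theorem 2 then holds with $r=D$ for every finite $X$. Form $X$ from $\lceil p^{-1}\log(2/\delta)\rceil$ unevaluated draws from $\pi$. It contains a good design with probability at least $1-\delta/2$. Theorem 2, with failure probability $\delta/2$, gives width $O(\log(2/(p\delta)))$. $\square$

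*Proof of Corollary 1.* Since $b\ge\log(1/p)$, taking $p$ small makes $b$ uniformly large.

For the upper bound, Theorem 1(c) gives $N^\star\le R$. Put $N=\lceil(1+\eta)\Lambda\rceil$. For large $b$ we have $N\le b$, and so

$$\nu p^{-1/N}\log(2N/\delta)\le\nu\,b^{1/(1+\eta)}\log(2b/\delta)\le b.$$

Thus $N^\star\le N$.

For the lower bound, suppose that $r=N^\star$ satisfies both $r<R$ and $r<(1-\eta)\Lambda$. If $R$ is finite, Theorem 1(b) gives $b\ge(1-\delta^{1/R})\lfloor b^{1/(1-\eta)}\rfloor$. This is false for large $b$.

If $R=\infty$, put $K=\lceil b\log b\rceil$, $t=\log(1/p)/\log K$ and $D=\lfloor t\rfloor$. For large $b$ we have $r<(1-\eta/2)t$. Hence $r\le D$ and $D-r+1>\eta D/2$. For large $b$, Markov's inequality gives

$$\Pr\big(\mathrm{Bin}(D,1-b/K)<r\big)=\Pr\big(\mathrm{Bin}(D,b/K)\ge D-r+1\big)\le\frac{2}{\eta\log b}<1-\delta.$$

Since $K^D\le1/p$, (1) supplies the hypothesis of Theorem 2 for every finite $X$. Hold all these parameters fixed. Sampling $X$ as in part (c) gives $b^\star(p',D,1/2)=O(\log(1/p'))$ as $p'\to0$. This contradicts Theorem 1(b), because $D<R$.

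The last assertion follows by taking $\eta$ small, since $\Lambda\to1/\alpha$. $\square$

### A.4 Proof of Theorem 3

**Blind trees force depth.** A blind tree of depth $N$ contains one of each depth $D\le N$. Use its $K^D$ designs as the pool, fix the policy's seed, and draw the instance $f_u$ uniformly.

Let $\mathcal E_j$ be the event that, for each $i\le j$, round $i$ evaluates no leaf with prefix $u_1\cdots u_i$. By induction and condition 2 of Definition 4, the prefix $u_1\cdots u_j$ determines whether $\mathcal E_j$ holds. On that event it also determines all feedback from the first $j$ rounds.

On $\mathcal E_{j-1}$, round $j$ is therefore chosen independently of $u_j$, so $\Pr(\mathcal E_j\mid\mathcal E_{j-1})\ge1-b/K$. There is no hit on $\mathcal E_D$. Hence $s(K^D,D,b)\le1-(1-b/K)^D$. If such trees exist for every $K$, then $R>N$.

**Without blind trees, depth collapses.** Suppose that for some $K\ge2$ there is no $K$-ary blind tree of depth $N$. Let $X$ be a set of $n\ge2$ designs containing a good one. After $N-h$ rounds we maintain a class $V$ that has no $K$-ary blind tree of depth $h$ in $X$, and that contains the true instance unless the policy has hit. Initially $V=\mathcal F$.

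Let $h\ge1$. Say that $Q\subseteq X$ *exposes* a block $A$ of height $h-1$ if $A$ cannot be made into a blind tree using instances of $V$ that all agree on $Q$ and accept no design in $Q$. Enlarging $Q$ preserves exposure. Among any $K$ blocks, one is exposed by the entries of the others. Otherwise their witnessing instances would combine into a blind tree of depth $h$.

Draw $K$ blocks independently and uniformly from those not yet exposed. By symmetry, the first $K-1$ expose the last with probability at least $1/K$. Some choice of $K-1$ blocks therefore exposes at least a $1/K$ fraction of the remaining blocks. There are $n^{K^{h-1}}$ blocks, so repeating this choice gives a set $Q$ of size $O(K^{2h}\log n)$ that exposes them all.

Evaluate $Q$. Retain the instances of $V$ that match the feedback and accept no design in $Q$. This establishes the invariant at height $h-1$.

At height zero, no retained instance has a good design in $X$. The true instance is therefore not retained, and the policy has hit. Thus $s(n,N,b)=1$ for some $b=O(\log n)$. Taking $n$ to be a large $N$th power gives $R\le N$. $\square$

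### A.5 Proofs for the examples

*Proof of Proposition 1.* Evaluating a pool member consistent with the known prefix of $t$ either hits or extends that prefix. So $d+1$ sequential evaluations always suffice, which shows that the class is informative and $R\le d+1$. The pool $[K]^d$ is a blind tree. Appendix A.4 then gives $R>d$ and $s(K^d,d,b)\le1-(1-b/K)^d$.

For the reverse inequality, take any pool of size $K^d$ containing $t$. Let $n_j$ count its distinct designs with prefix $t_1\cdots t_j$, so that $n_0\le K^d$ and $n_d=1$.

In round $j$, knowing $t_1\cdots t_{j-1}$, select each possible next setting with probability $\min\{1,bw\}$, where $w$ is its share of the $n_{j-1}$ consistent designs. These probabilities sum to a number in $[1,b]$. Systematic sampling realizes them while always selecting between $1$ and $b$ settings. Evaluate one consistent design for each selected setting.

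This reveals $t_j$. If $t_j$ was selected, the policy hits or gains an extra stage, and can then finish sequentially by round $d$. Its failure probability is thus at most

$$\prod_{j=1}^d\Big(1-\frac{bn_j}{n_{j-1}}\Big)_+\le\big(1-bn_0^{-1/d}\big)_+^d\le(1-b/K)^d.$$

The first inequality is trivial if a factor vanishes. Otherwise it follows from two applications of the arithmetic–geometric mean inequality. $\square$

*Proof of Proposition 2.* In a pool of size $n$, one round of $\lceil\log_2(n/\delta)\rceil$ evaluations identifies $t$ with probability at least $1-\delta$. A second round evaluates it. In one round, a uniform target among $K$ distinct designs is hit with probability at most $b/K$. Thus $R=2$, and Theorem 1(c) gives the upper bound.

For the lower bound, fix the seed and the random functions. A policy making $T$ evaluations has at most $2^T$ transcripts, so it hits for at most $T2^T$ targets. A uniform target among $\lfloor1/p\rfloor$ designs forces $T2^T\ge(1-\delta)\lfloor1/p\rfloor$. Hence $Nb=\Omega(\log(1/p))$. $\square$

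*Proof of Proposition 3.* **Informativeness.** If $x\in G_f$ and $x'\notin H_f$, the Lipschitz and growth conditions give

$$\frac{|f(x')|}{2L}\le\|x-x'\|\le\frac{3|f(x')|}{2\mu}.$$

For any distinct designs, say that $x'$ *discards* $x$ if these inequalities fail. Put $\chi=L/\mu$. If no member of a set discards another, the distances from any one member to the rest differ by a factor of at most $3\chi$. All pairwise distances then differ by a factor of at most $9\chi^2$. By a volume bound, the set has at most $\kappa=(1+18\chi^2)^d$ members.

By Turán's theorem, among $n$ distinct designs there are at least $n(n/\kappa-1)/2$ pairs in which one member discards the other. Evaluate a uniform survivor, and remove it together with everything it discards. This removes at least $n/(2\kappa)$ designs in expectation.

Starting from a pool of size $k$, after $q=\lceil2\kappa\log(2k)\rceil$ steps no design survives with probability at least $1/2$. A good design can be removed only by a hit. So $s(k,q,1)\ge1/2>q/k$ for large $k$.

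**The case $L=\mu$.** Here $f(x)=-L\|x-x^\star\|$, so $f(x)^2/L^2-\|x\|^2$ is affine in $x$. Evaluating an affine basis of the pool, which has at most $d+1$ members, determines all pool values. A second round evaluates the best design. Any $K$ distinct centers form a depth-one blind tree when $\varepsilon$ is small. Thus $R=2$.

**The case $L>\mu$.** Fix $K,N$ and $a\in(\mu,L)$. For small $\theta>0$, place the designs

$$x_u=\sum_{j=1}^Nu_j\theta^je_1,\qquad u\in[K]^N.$$

Put $g_u(u)=0$. For $w\ne u$, put $g_u(w)=a|u_j-w_j|\theta^j$, where $j$ is the first index at which they differ. In the estimates below, implied constants depend only on $K$ and $a$.

Let $w,w'$ first differ at index $l$. Then $\|x_w-x_{w'}\|=(|w_l-w'_l|+O(\theta))\theta^l$. If $u$ differs from them before $l$, then $g_u(w)=g_u(w')$. Otherwise $g_u(w)=a(|u_l-w_l|+O(\theta))\theta^l$, and likewise for $w'$. For sufficiently small $\theta$, it follows that

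$$|g_u(w)-g_u(w')|\le L\|x_w-x_{w'}\|,\qquad g_u(w)\ge\mu\|x_w-x_u\|.$$

Define $f_u(x)=-\min_w\{g_u(w)+L\|x-x_w\|\}$. This function is $L$-Lipschitz and satisfies $f_u(x_w)=-g_u(w)$. The triangle inequality gives $f_u(x)\le-\mu\|x-x_u\|$, so $f_u$ belongs to the class.

Choose $\varepsilon$ with $2\varepsilon<a\theta^N$. Both conditions of Definition 4 now follow from the formula for $g_u$. Theorem 3 gives $R=\infty$. $\square$

## B Discussion and Future Directions

The frontier is a worst case over priors, and a particular prior can be easier. The proofs also use two features of the model: evaluations stay in the prior's support, and each returns feedback about one design. We make no claim about unrestricted queries or about rankings of a whole batch.

The policies are information-theoretic constructions. The constant in Theorem 2 grows exponentially with depth, and the simulation solves games whose size is a high-degree polynomial in $n$. Finding efficient versions for concrete classes remains open. A second open question is the exact width beyond the saturation depth, which is constant for exact cones and logarithmic in Proposition 2.
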